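# A short proof of Wen's theorem on the estimation of two high-dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider independent $p\times p$ sample covariance matrices $S_1,S_2$ with degrees of freedom $n_1,n_2$ and population counterparts $\Sigma_1,\Sigma_2$. Suppose that the underlying iid entries have twelve moments, that $p/n_1\to c_1\in(0,1)$ and $p/n_2\to c_2\in(0,1)\cup(1,\infty)$, and that the spectral distribution of $\Sigma_2\Sigma_1^{-1}$ converges inside a compact subinterval of $(0,\infty)$. Wen (2018) constructed an estimator of $(\Sigma_1,\Sigma_2)$ that minimizes the limiting Stein's loss among equivariant estimators with bounded, uniformly convergent shrinkage functions. This article gives a short proof of that theorem, including the singular case $c_2>1$. Besides three textbook facts of Random Matrix Theory, the proof uses two elementary lemmas: a trace identity for positive semidefinite matrices, and a Hölder estimate whose constant does not depend on the population spectrum. The consistency of Wen's two spectrum estimators is also recovered under the same assumptions.

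*Keywords:* Covariance matrix estimation, Marčenko–Pastur equation, Nonlinear shrinkage, Stein's loss, Two-sample problem.

## 1. Introduction

When the dimension is comparable to the sample size, a sample covariance matrix can be improved considerably by shrinking its eigenvalues. Random Matrix Theory (RMT) determines how much shrinkage is appropriate. For one sample, El Karoui [8] and Ledoit and Wolf [10] estimated the population spectrum, Ledoit and Péché [9] described the sample eigenvectors, and Ledoit and Wolf [11] found the optimal shrinkage under Stein's loss. For two samples, equivariant estimators were studied by Loh [12], and Wen [16] obtained the asymptotically optimal one.

We work under the hypotheses of [16]. The spectral distribution (SD) of a matrix is the empirical distribution of its eigenvalues, and the dependence of matrices on $p$ is suppressed.

**Assumption 1.** We observe $S_1=n_1^{-1}\Sigma_1^{1/2}XX^\top\Sigma_1^{1/2}$ and $S_2=n_2^{-1}\Sigma_2^{1/2}YY^\top\Sigma_2^{1/2}$, where $\Sigma_1,\Sigma_2$ are nonrandom and positive definite. The real matrices $X$ and $Y$, of sizes $p\times n_1$ and $p\times n_2$, are independent. Each has iid entries from a fixed law with mean 0, variance 1 and finite 12th moment.

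**Assumption 2.** As $p\to\infty$, $c_{1,p}=p/n_1\to c_1\in(0,1)$ and $c_{2,p}=p/n_2\to c_2\in(0,1)\cup(1,\infty)$.

**Assumption 3.** For large $p$, the eigenvalues $d_1\le\dots\le d_p$ of $\Sigma_2\Sigma_1^{-1}$ lie in a fixed compact interval $K\subset(0,\infty)$. Their empirical distribution $D_p$ converges weakly to $D$.

Our goal is a simpler proof of the optimality theorem, Theorem 8 of [16], which is Theorem 4 below. It has two difficulties. The first is to compute the limiting loss, which depends on the generalized eigenvectors of $(S_1,S_2)$. We do this with one identity (Lemma 2), which applies to both samples whether or not $S_2$ is singular. The second is to show that the estimated shrinkage functions exist, are positive and bounded, and converge uniformly. On $(0,1)$, all four properties come from the two inequalities of Lemma 1. No result of [16] or of the thesis [15] is used.

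Section 2 collects the background from RMT. Section 3 treats the spectrum estimators that serve as input to the optimal estimator. Section 4 states the main theorem and compares our argument with earlier ones. The proofs are in the Appendix; the main theorem needs only Appendices A and C.

We use the following notation. The open upper half-plane is $\mathbb C^+$, the spectral norm is $\|\cdot\|$, the positive semidefinite order is $\preceq$, and $\rightsquigarrow$ is weak convergence. Let $\mathcal P$ be the set of probability distributions with compact support in $(0,\infty)$. Convergence *in* $\mathcal P$ means weak convergence with supports eventually in one compact subinterval of $(0,\infty)$. The image of $H\in\mathcal P$ under $t\mapsto1/t$ is $H^{\rm inv}$, and the quantile function of a distribution $\mu$ is $\mu^{-1}$.

## 2. Some preliminary results

### 2.1. The Marčenko–Pastur equation

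For a finite measure $\mu$, put
$$m_\mu(z)=\int\frac{d\mu(t)}{t-z},\qquad u_\mu(z)=\int\frac{t\,d\mu(t)}{t-z}.$$
Thus $u_\mu$ is the Stieltjes transform of $t\,d\mu(t)$. Values at positive real points are understood as limits from $\mathbb C^+$. For a probability distribution, $u_\mu(z)=1+zm_\mu(z)$, and for $H\in\mathcal P$,
$$u_{H^{\rm inv}}(1/z)=1-u_H(z).\tag{1}$$

Let $Z$ be a $p\times n$ matrix with entries as in Assumption 1, and let $p/n\to c\in(0,1)\cup(1,\infty)$. Write $P=n^{-1}ZZ^\top=\sum_{k=1}^nq_kq_k^\top$, where the $q_k$ are the columns of $n^{-1/2}Z$. We need three facts.

**(F1)** (Silverstein [13].) Let $M\succeq0$ be independent of $Z$, with SD converging almost surely to a nonrandom $H\in\mathcal P$. Then the SD of $PM$ converges almost surely to a distribution $\mu=\mathscr M_c(H)$ that depends only on $c$ and $H$. Let $\underline\mu=c\mu+(1-c)\delta_0$ be its companion distribution. For $z\in\mathbb C^+$, the number $\omega=-1/m_{\underline\mu}(z)$ is the only solution in $\mathbb C^+$ of
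$$z=\omega\{1-cu_H(\omega)\}.\tag{2}$$

**(F2)** (Bai and Yin [4].) Almost surely, the $\min(p,n)$ largest eigenvalues of $P$ eventually lie in any given neighborhood of $[(1-\sqrt c)^2,(1+\sqrt c)^2]$.

**(F3)** (Lemma B.26 of [3].) For a nonrandom matrix $M$, we have ${\rm E}|q_k^\top Mq_k-n^{-1}{\rm tr}M|^4\le C\|M\|^4p^{-2}$, with $C$ independent of $p$ and $M$.

Fact (F2) is usually stated for corners of one infinite array. With twelve moments no such nesting is needed: some entry exceeds $p^{1/3}$ in modulus only with probability $O(p^{-2})$, and after truncation and standardization the exceptional probabilities in (F2) are summable by (1.9a)–(1.9b) of [2].

Each fact has an immediate consequence. First, the definition of $\underline\mu$ gives $-zm_{\underline\mu}(z)=1-cu_\mu(z)$. Comparing this with (2), we get
$$z=\omega\{1-cu_\mu(z)\},\qquad u_\mu(z)=u_H(\omega).\tag{3}$$
Second, if $aI\preceq M\preceq bI$, each ordered eigenvalue of $PM$ is between $a$ and $b$ times that of $P$. So when ${\rm Supp}(H)\subset[a,b]\subset(0,\infty)$,
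$$\mathscr M_c(H)\text{ has mass }(1-1/c)_+\text{ at }0\text{ and the rest in }[a(1-\sqrt c)^2,\,b(1+\sqrt c)^2].\tag{4}$$
Third, if each $M_k$ is independent of $q_k$ and the norms $\|M_k\|$ are bounded by a constant, then
$$\frac1n\sum_{k=1}^n\big|q_k^\top M_kq_k-n^{-1}{\rm tr}M_k\big|\xrightarrow{a.s.}0.\tag{5}$$
Indeed, by (F3) and Jensen's inequality, the left side has fourth moment $O(p^{-2})$, which is summable.

Our first tool is deterministic.

**Lemma 1.** *Let $H\in\mathcal P$ and $u=u_{\mathscr M_c(H)}$. For all $z,z'\in\mathbb C^+$,*
$$|u(z)|\le\frac1{\sqrt c},\qquad|u(z)-u(z')|^3\le\frac{2(1+\sqrt c)^2}{c^2}\,\frac{|z-z'|}{|z|}.$$

### 2.2. The limiting spectral distribution of $S_2S_1^{-1}$

For $H\in\mathcal P$, $k_1\in(0,1)$ and $k_2\in(0,1)\cup(1,\infty)$, define
$$L_{H,k_1,k_2}=\mathscr M_{k_2}\big(\{\mathscr M_{k_1}(H^{\rm inv})\}^{\rm inv}\big).$$
Let $F_{H,k_1,k_2}$ be its image under $y\mapsto y/(1+y)$. The companions of these two distributions are formed with $c=k_2$. We abbreviate $L=L_{D,c_1,c_2}$ and $F=F_{D,c_1,c_2}$.

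Let $\ell_1\le\dots\le\ell_p$ be the eigenvalues of $S_2S_1^{-1}$, let $f_i=\ell_i/(1+\ell_i)$, and let $L_p,F_p$ be the corresponding empirical distributions. Apply (F1) to $X$ with $M=\Sigma_1^{1/2}\Sigma_2^{-1}\Sigma_1^{1/2}$, and then to $Y$ with $M=\Sigma_2^{1/2}S_1^{-1}\Sigma_2^{1/2}$. This gives $L_p\rightsquigarrow L$ and $F_p\rightsquigarrow F$ almost surely. Hence $L_{H,k_1,k_2}$ is the limiting SD for the parameters $(H,k_1,k_2)$, which is its meaning in [16]; see also [17].

By (F2) and Assumption 3, there are constants $0<\lambda<\Lambda$ such that, almost surely for large $p$,
$$\lambda\Sigma_j\preceq S_1\preceq S_1+S_2\preceq\Lambda\Sigma_j,\qquad j\in\{1,2\}.\tag{6}$$
For the same reason, there is a compact interval $\mathbb K\subset(0,1)$ such that $F$, and eventually $F_p$, are supported in $\mathbb K_0$. Here $\mathbb K_0=\mathbb K$ if $c_2<1$, and $\mathbb K_0=\mathbb K\cup\{0\}$ if $c_2>1$.

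**Proposition 1.** *For $H,k_1,k_2$ as above, let $u=u_{L_{H,k_1,k_2}}$.*

a) *The function $u$ extends continuously to $\mathbb C^+\cup(0,\infty)$, where $|1-u|\le k_1^{-1/2}$ and $|u|\le k_2^{-1/2}$.*

b) *The function $w(z)=z\{1-k_1+k_1u(z)\}/\{1-k_2u(z)\}$ maps $\mathbb C^+$ injectively into itself, and $u(z)=u_H\{w(z)\}$.*

c) *If $H_p\to H$ in $\mathcal P$ and $k_{j,p}\to k_j$, then $L_{H_p,k_{1,p},k_{2,p}}\rightsquigarrow L_{H,k_1,k_2}$. The corresponding transforms $u_p$ converge to $u$ uniformly on compact subsets of $(0,\infty)$.*

## 3. Consistent estimation of population eigenvalues

For a compactly supported distribution $\mu$, write $\pi_i(\mu)=p\int_{(i-1)/p}^{i/p}\mu^{-1}(t)\,dt$.

### 3.1. The estimator of El Karoui type

Let $\underline L_p=c_{2,p}L_p+(1-c_{2,p})\delta_0$ and $h_p=c_{1,p}+c_{2,p}-c_{1,p}c_{2,p}$. Wen measures the fit of a candidate distribution $H$ by
$$e_p(H,z)=m_{\underline L_p}(z)+\frac1{w_p(z)}+c_{1,p}m_H\{w_p(z)\},\qquad w_p(z)=-\frac{c_{1,p}z+h_p/m_{\underline L_p}(z)}{c_{2,p}}.$$

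**Theorem 1.** *Let Assumptions 1–3 hold. Let $z_1,z_2,\dots$ be distinct points of a compact set $C\subset\mathbb C^+$, and let $J_p\to\infty$. Let $\mathcal Q_p$ be classes of probability distributions that contain some $H_p\rightsquigarrow D$. If $\hat D_p^{EK}$ minimizes $\max_{j\le J_p}|e_p(H,z_j)|$ over $H\in\mathcal Q_p$, then $\hat D_p^{EK}\rightsquigarrow D$ almost surely. If moreover the supports of $\hat D_p^{EK}$ stay bounded, then $p^{-1}\sum_i|\pi_i(\hat D_p^{EK})-d_i|\to0$ almost surely.*

Taking for $\mathcal Q_p$ all distributions, or those on increasingly fine grids covering ${\rm Supp}(D)$, gives Theorem 2 and Corollaries 1–2 of [16].

### 3.2. The estimator of Ledoit and Wolf type

For $\mathbf t\in K^p$ with empirical distribution $H_{\mathbf t}$, put
$$\Delta_p(\mathbf t)=\frac1p\sum_{i=1}^p\{\pi_i(L_{H_{\mathbf t},c_{1,p},c_{2,p}})-\ell_i\}^2.$$

**Theorem 2.** *Under Assumptions 1–3, the following holds almost surely. For every sequence $\mathbf t_p\in K^p$, we have $\Delta_p(\mathbf t_p)\to0$ if and only if $H_{\mathbf t_p}\rightsquigarrow D$. In particular, the ordered components $\hat d_i$ of a minimizer of $\Delta_p$ satisfy $p^{-1}\sum_i|\hat d_i-d_i|\to0$.*

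This contains Theorems 3–4 and Corollary 3 of [16].

## 4. Estimation of $(\Sigma_1,\Sigma_2)$

### 4.1. Equivariant estimators

The loss of a pair of positive definite matrices is
$$\mathcal L_p(\hat\Sigma_1,\hat\Sigma_2)=\frac1p\sum_{j=1}^2\{{\rm tr}(\Sigma_j^{-1}\hat\Sigma_j)-\ln\det(\Sigma_j^{-1}\hat\Sigma_j)-p\}.$$
Other pairs have infinite loss. Choose an invertible matrix $G=(g_1,\dots,g_p)$ with
$$S_1=G\,{\rm diag}(1-f_i)\,G^\top,\qquad S_2=G\,{\rm diag}(f_i)\,G^\top.\tag{7}$$
As in [12, 16], the estimators equivariant under $S_j\mapsto AS_jA^\top$, for invertible $A$, have the form
$$\hat\Sigma_1=G\,{\rm diag}\{\psi_p(f_i)\}\,G^\top,\qquad\hat\Sigma_2=G\,{\rm diag}\{\phi_p(f_i)\}\,G^\top,\tag{8}$$
where the shrinkage functions $\psi_p,\phi_p$ may depend on $f_1,\dots,f_p$. Indeed, the choice $A=G^{-1}$ makes the data diagonal, and diagonal data are fixed by sign changes and by permutations of tied coordinates.

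The class of competitors in [16] is defined as follows.

**Assumption 4.** Almost surely, $\psi_p$ and $\phi_p$ converge uniformly on ${\rm Supp}(F)$ to positive continuous functions $\psi$ and $\phi$. For some constant $\kappa$, almost surely $|\psi_p|,|\phi_p|\le\kappa$ on $\mathbb K$ for large $p$.

### 4.2. The oracle shrinkage functions

For $x\in(0,1)$, the oracle functions of [16] are
$$\psi^{\rm or}(x)=\frac{1-x}{1-c_1+2c_1(1-x)\{1+x\,{\rm Re}\,m_F(x)\}},\qquad\phi^{\rm or}(x)=\frac{x}{1-c_2+2c_2x\{1-(1-x){\rm Re}\,m_F(x)\}}.\tag{9}$$
When $c_2>1$, they are completed by
$$\psi^{\rm or}(0)=\frac{c_2}{c_1+c_2},\qquad\phi^{\rm or}(0)=\Big\{1-m_{\underline F}(0)+\frac{c_2}{c_2-1}\int t^{-1}dD(t)\Big\}^{-1}.\tag{10}$$

Put $y=x/(1-x)$. A change of variable gives $(1-x)\{1+xm_F(x)\}=u_L(y)$ for $x\in\mathbb C^+$. By Proposition 1(a), the boundary values in (9) therefore exist, and
$$\frac{1-x}{\psi^{\rm or}(x)}=1+c_1-2c_1{\rm Re}\{1-u_L(y)\},\qquad\frac{x}{\phi^{\rm or}(x)}=1+c_2-2c_2{\rm Re}\,u_L(y).\tag{11}$$
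The same proposition shows that both functions are continuous on $(0,1)$ and satisfy
$$\frac{1-x}{(1+\sqrt{c_1})^2}\le\psi^{\rm or}(x)\le\frac{1-x}{(1-\sqrt{c_1})^2},\qquad\frac{x}{(1+\sqrt{c_2})^2}\le\phi^{\rm or}(x)\le\frac{x}{(1-\sqrt{c_2})^2}.\tag{12}$$
These bounds do not depend on $D$, and they hold both on and off ${\rm Supp}(F)$.

### 4.3. The limiting loss

The eigenvectors enter the loss through the weights $a_{j,i}=g_i^\top\Sigma_j^{-1}g_i$. Our second tool determines their averages.

**Lemma 2.** *Let $P$ be as in Section 2.1, and let $R\succeq0$ be independent of $Z$. Suppose that, for some positive constants $a$ and $b$, almost surely $aI\preceq P+R\preceq bI$ for large $p$. With $\tau=p^{-1}{\rm tr}\{P(P+R)^{-1}\}$,*
$$\frac1p{\rm tr}\{P(P+R)^{-1}R\}-(1-c\tau)(1-\tau)\xrightarrow{a.s.}0.$$

**Proposition 2.** *Under Assumptions 1–3, the values in (10) are positive and finite when $c_2>1$. For either range of $c_2$, almost surely,*
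$$\frac1p\sum_{i=1}^pa_{1,i}\delta_{f_i}\rightsquigarrow\frac{dF}{\psi^{\rm or}},\qquad\frac1p\sum_{i=1}^pa_{2,i}\delta_{f_i}\rightsquigarrow\frac{dF}{\phi^{\rm or}}.$$

Define $\gamma=2+\int\ln t\,d\mathscr M_{c_1}(\delta_1)+\int\ln t\,d\mathscr M_{c_1}(D^{\rm inv})$ and
$$\mathcal R(\psi,\phi)=\int\Big\{\frac{\psi(x)}{\psi^{\rm or}(x)}+\frac{\phi(x)}{\phi^{\rm or}(x)}-\ln\frac{\psi(x)\phi(x)}{(1-x)^2}\Big\}dF(x)-\gamma.\tag{13}$$
This is the asymptotic loss, Eq. (13), of [16]. The term called $A$ there is the contribution of the atom of $F$ at 0.

**Theorem 3.** *Under Assumptions 1–4, the estimator (8) satisfies $\liminf\mathcal L_p\ge\mathcal R(\psi,\phi)$ almost surely. If, in addition, the values $\psi_p(f_i),\phi_p(f_i)$ almost surely have a common positive lower bound for large $p$, then $\mathcal L_p\to\mathcal R(\psi,\phi)$ almost surely.*

**Remark 1.** Theorem 6 of [16] asserts convergence under Assumptions 1–4 alone, but some lower bound is needed. Assumption 4 allows $\psi_p=e^{-p^2}$ off ${\rm Supp}(F)$, and a single eigenvalue there then adds about $p$ to the loss. The main theorem is unaffected, since the optimal estimator has the lower bound and only the inequality is needed for its competitors.

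### 4.4. The bona fide estimator

Let $\hat D_p$ and $\hat d_1,\dots,\hat d_p$ be any estimates such that, almost surely,
$$\hat D_p\to D\text{ in }\mathcal P,\qquad\frac1p\sum_{i=1}^p\hat d_i^{-1}\to\int t^{-1}dD(t).\tag{14}$$
Section 3 supplies such estimates. Put $\hat F_p=F_{\hat D_p,c_{1,p},c_{2,p}}$. Define $\psi_p^{BF},\phi_p^{BF}$ by (9) and (10), with $F$, $c_j$ and $\int t^{-1}dD$ replaced by $\hat F_p$, $c_{j,p}$ and $p^{-1}\sum_i\hat d_i^{-1}$. Inserting these functions in (8) gives Wen's estimator $(\hat\Sigma_1^{BF},\hat\Sigma_2^{BF})$.

**Theorem 4** (Theorem 8 of [16])**.** *Let Assumptions 1–3 and (14) hold. Then $(\psi_p^{BF},\phi_p^{BF})$ satisfies Assumption 4 with limit $(\psi^{\rm or},\phi^{\rm or})$. For every estimator (8) satisfying Assumption 4, almost surely,*
$$\lim_{p\to\infty}\mathcal L_p(\hat\Sigma_1^{BF},\hat\Sigma_2^{BF})=\mathcal R(\psi^{\rm or},\phi^{\rm or})\le\mathcal R(\psi,\phi)\le\liminf_{p\to\infty}\mathcal L_p(\hat\Sigma_1,\hat\Sigma_2).$$
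*The first inequality is an equality if and only if $(\psi,\phi)=(\psi^{\rm or},\phi^{\rm or})$ on ${\rm Supp}(F)$.*

The variant used for computation, Corollary 4 of [16], is covered as well.

**Corollary 1.** *Under the hypotheses of Theorem 4, the limiting loss is unchanged if $\psi_p^{BF}(f_i)$ is replaced by $p\int_{(i-1)/p}^{i/p}\psi_p^{BF}\{\hat F_p^{-1}(t)\}dt$, and likewise for $\phi_p^{BF}$.*

### 4.5. Comparison with other proofs

#### 4.5.1. Compared to the original proof

We know of no proof of Theorem 4 other than that of [16]. Ours simplifies each of its three main steps.

First, [16] finds the eigenvector weights through two successive resolvent computations at complex arguments (its Lemmas 2 and 3). We need one computation, with positive definite matrices. Its leave-one-out factors lie in $(0,1]$ and their sum is known exactly, so they never have to be approximated.

Second, the positivity proof in [16] treats the support and its complement separately, using the theory of Silverstein and Choi [14]. It then needs a further perturbation argument when $c_2>1$. On $(0,1)$, all these cases are replaced by (12).

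Third, [16] takes the uniform convergence of the estimated Stieltjes transform on the real axis from the thesis [15], which we know only through those citations. Here it follows from the second inequality of Lemma 1, as does the existence of the boundary values.

#### 4.5.2. Compared to one-sample arguments

Several of our ideas are borrowed. Encoding eigenvectors in weighted spectral measures follows Ledoit and Péché [9], and minimizing the limiting loss pointwise follows Ledoit and Wolf [11] and Wen [16]. For uniformly invertible $R$, Lemma 2 is essentially the formula of [9] for the inverse population covariance matrix. Its proof uses the standard leave-one-out method [3, 13]. Benaych-Georges [5] gave a short proof of the related one-sample formula for the covariance matrix itself, written for Gaussian data and convergence in probability. That note does not treat the convergence of estimated shrinkage functions.

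Lemma 1 starts from the difference identity commonly used to prove uniqueness in (2). The $L^2$ bound and the exponent $1/3$ are modeled on Biane's results [7] for free convolution with a semicircle law; see [1, 6] for broad extensions. The proofs for Section 3 follow the compactness and identifiability schemes of [8, 10].

## Appendix A. Proofs of the results in Section 2

### A.1. Proof of Lemma 1

Let $\omega,\omega'$ solve (2) at $z,z'$. Put $r(t)=t/(t-\omega)$ and $r'(t)=t/(t-\omega')$, and let $\|\cdot\|_2$ be the norm of $L^2(H)$. By (3), the values $u=u(z)$ and $u'=u(z')$ equal $\int r\,dH$ and $\int r'\,dH$. Since $\omega r-\omega'r'=(\omega-\omega')rr'$, subtracting the two instances of (2) gives
$$z-z'=(\omega-\omega')\Big(1-c\int rr'\,dH\Big).\tag{A.1}$$
The pair $(\bar z,\bar\omega)$ also satisfies (2). Using it in place of $(z',\omega')$, we get
$${\rm Im}\,z={\rm Im}\,\omega\,(1-c\|r\|_2^2).\tag{A.2}$$
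Hence $|u|\le\|r\|_2\le c^{-1/2}$, which is the first claim. The same bound holds for $r'$, so
$${\rm Re}\Big(1-c\int rr'\,dH\Big)\ge\frac c2\|r-\overline{r'}\|_2^2\ge\frac c2|u-\overline{u'}|^2\ge\frac c2|u-u'|^2.$$
The last step holds because $u$ and $u'$ have nonnegative imaginary parts. With (A.1), this yields
$$|\omega-\omega'|\,|u-u'|^2\le\frac2c|z-z'|.\tag{A.3}$$
Next, $\omega(r-r')=(\omega-\omega')(r-1)r'$, and $|z|\le(1+\sqrt c)|\omega|$ by (3). The Cauchy–Schwarz inequality gives
$$|z|\,|u-u'|\le(1+\sqrt c)\,|\omega-\omega'|\,\|r-1\|_2\|r'\|_2\le\frac{(1+\sqrt c)^2}{c}|\omega-\omega'|.$$
Multiply by $|u-u'|^2$ and apply (A.3). □

### A.2. Proof of Proposition 1

Let $T=\{\mathscr M_{k_1}(H^{\rm inv})\}^{\rm inv}$, which belongs to $\mathcal P$ by (4). Lemma 1 for $\mathscr M_{k_2}(T)$ gives the continuous extension and the bound $|u|\le k_2^{-1/2}$. By (3) and (1), the point $\omega=z/(1-k_2u)$ lies in $\mathbb C^+$ and
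$$1-u=1-u_T(\omega)=u_{\mathscr M_{k_1}(H^{\rm inv})}(1/\omega).$$
By conjugation, Lemma 1 and (3) also hold in the lower half-plane. Lemma 1 at $1/\omega$ gives $|1-u|\le k_1^{-1/2}$, which proves (a).

Eq. (3) at $1/\omega$ provides $w\in\mathbb C^+$ such that $1/\omega=w^{-1}\{1-k_1(1-u)\}$ and $1-u=u_{H^{\rm inv}}(1/w)$. By (1), these are the two formulas in (b). The value $w$ determines $u=u_H(w)$, and then $z$. So $w$ is injective.

For (c), first let $H_p\to H$ in $\mathcal P$ and $c_p\to c$. Fix $z\in\mathbb C^+$, and let $\omega_p$ solve (2) for $(H_p,c_p)$. By (A.2), ${\rm Im}\,\omega_p\ge{\rm Im}\,z$. The sequence $\omega_p$ is bounded, since otherwise $u_{H_p}(\omega_p)\to0$ along a subsequence and the right side of (2) would diverge. Every limit point therefore lies in $\mathbb C^+$ and solves (2) for $(H,c)$. By uniqueness $\omega_p\to\omega$, so the Stieltjes transforms converge and $\mathscr M_{c_p}(H_p)\rightsquigarrow\mathscr M_c(H)$. If $c<1$, the convergence is in $\mathcal P$ by (4).

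Applying this twice gives the weak convergence in (c), and hence $u_p\to u$ locally uniformly on $\mathbb C^+$. For $y$ in a compact subset of $(0,\infty)$, Lemma 1 gives
$$|u_p(y)-u(y)|\le|u_p(y+\mathbf i\eta)-u(y+\mathbf i\eta)|+C\eta^{1/3},$$
with $C$ independent of $p$, $y$ and $\eta>0$. Let $p\to\infty$ and then $\eta\to0$. □

## Appendix B. Proofs of the results in Section 3

Fix an outcome for which $L_p\rightsquigarrow L$ with bounded supports. Let $u,w$ be the functions of Proposition 1 for $(D,c_1,c_2)$. Recall that weak convergence with bounded supports implies convergence of the quantile functions almost everywhere and in $L^2(0,1)$.

### B.1. Proof of Theorem 1

We have $m_{\underline L}=-(1-c_2u)/z=-(1-c_1+c_1u)/w$. Substituting the first expression in the limit of $w_p$ shows that $w_p\to w$ uniformly on $C$. The second expression, with $u=1+wm_D(w)$, gives $m_{\underline L}+1/w=-c_1m_D(w)$.

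Near the compact set $w(C)\subset\mathbb C^+$, the Stieltjes transforms of all probability distributions have a common bound and a common Lipschitz constant. Thus, uniformly in $H$ and $z\in C$,
$$e_p(H,z)=c_1\big[m_H\{w(z)\}-m_D\{w(z)\}\big]+o(1).$$
The criterion tends to 0 at $H_p$, and hence at $\hat D_p^{EK}$. So the Stieltjes transform of any vague limit point of $\hat D_p^{EK}$ agrees with $m_D$ at every $w(z_j)$. These points are distinct and accumulate in $\mathbb C^+$, so the limit point is $D$. Finally, when the supports stay bounded,
$$\frac1p\sum_{i=1}^p|\pi_i(\hat D_p^{EK})-d_i|\le\int_0^1|(\hat D_p^{EK})^{-1}-D_p^{-1}|\,dt\to0.\qquad□$$

### B.2. Proof of Theorem 2

Suppose that $H_{\mathbf t_p}\rightsquigarrow H$ along a subsequence. Averaging over the intervals $((i-1)/p,i/p]$ is a contraction of $L^2(0,1)$ that converges strongly to the identity. By Proposition 1(c) and (4), along this subsequence,
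$$\Delta_p(\mathbf t_p)\to\int_0^1\big(L_{H,c_1,c_2}^{-1}-L^{-1}\big)^2dt.$$
The limit vanishes if $H=D$. Conversely, if it vanishes, then $H$ and $D$ produce the same $u$ and $w$. Proposition 1(b) then gives $u_H=u_D$ on the open set $w(\mathbb C^+)$, so $H=D$.

The equivalence follows because the distributions on $K$ form a weakly compact set. Since $\Delta_p(d_1,\dots,d_p)\to0$, the minimum of $\Delta_p$ tends to 0. The empirical distribution of a minimizer thus converges to $D$, and comparing its quantile function with $D_p^{-1}$ gives the last claim. □

## Appendix C. Proofs of the results in Section 4

### C.1. Proof of Lemma 2

For $\varepsilon\in(0,1)$, replace $R$ by $R\,\mathbf 1(\|R\|\le b)+\varepsilon I$, which is still independent of $Z$. Since $aI\preceq P+R\preceq bI$ for large $p$, this eventually changes the expression in the lemma by at most $C\varepsilon$, with $C$ depending only on $a,b,c$. We may therefore assume that $\varepsilon I\preceq R\preceq(b+1)I$ always.

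Put $Q=(P+R)^{-1}$ and $Q_k=(P-q_kq_k^\top+R)^{-1}$. The Sherman–Morrison formula gives
$$q_k^\top Q=\theta_kq_k^\top Q_k,\qquad\theta_k=\frac1{1+q_k^\top Q_kq_k}=1-q_k^\top Qq_k.$$
Thus $0<\theta_k\le1$ and $\sum_k\theta_k=n-p\tau$.

The matrix $Q_k-Q$ has rank at most one and norm at most $1/\varepsilon$, so $|{\rm tr}(Q_kR)-{\rm tr}(QR)|\le(b+1)/\varepsilon$. Applying (5) with $M_k=Q_kR$, we get, almost surely,
$$\frac1p{\rm tr}(PQR)=\frac1p\sum_{k=1}^n\theta_k\,q_k^\top Q_kRq_k=\Big(\frac1n\sum_{k=1}^n\theta_k\Big)\frac1p{\rm tr}(QR)+o(1)=\Big(1-\frac pn\tau\Big)(1-\tau)+o(1).$$
Since $0\le\tau\le1$ and $p/n\to c$, the lemma follows. □

### C.2. Proof of Proposition 2

The weights $a_{j,i}$ are the diagonal entries of $G^\top\Sigma_j^{-1}G$, which has the same eigenvalues as $\Sigma_j^{-1}(S_1+S_2)$. By (6), they lie in $[\lambda,\Lambda]$. Consider the measures
$$\nu_{j,p}=\frac1p\sum_{i=1}^pa_{j,i}(1-f_i)\,\delta_{\ell_i}.$$
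Their total masses are $p^{-1}{\rm tr}(\Sigma_j^{-1}S_1)$. By (5) with $M_k=\Sigma_1^{1/2}\Sigma_j^{-1}\Sigma_1^{1/2}$, these tend almost surely to 1 for $j=1$, and to $\int t^{-1}dD$ for $j=2$.

*The transforms.* For $s>0$, Eq. (7) gives
$$S_1(sS_1+S_2)^{-1}S_2=G\,{\rm diag}\Big(\frac{f_i}{\ell_i+s}\Big)G^\top=S_2(sS_1+S_2)^{-1}S_1.$$
Since $(1-f_i)\ell_i=f_i$, multiplying by $\Sigma_j^{-1}$ and taking the normalized trace yields $u_{\nu_{j,p}}(-s)$. Apply Lemma 2 to the two pairs
$$\begin{aligned}P&=\Sigma_1^{-1/2}S_1\Sigma_1^{-1/2},&R&=s^{-1}\Sigma_1^{-1/2}S_2\Sigma_1^{-1/2},&&\text{for which }\tau=1-u_{L_p}(-s),\\P&=\Sigma_2^{-1/2}S_2\Sigma_2^{-1/2},&R&=s\,\Sigma_2^{-1/2}S_1\Sigma_2^{-1/2},&&\text{for which }\tau=u_{L_p}(-s).\end{aligned}$$
Its hypotheses hold by (6). The normalized traces that it evaluates are $u_{\nu_{1,p}}(-s)$ and $s\,u_{\nu_{2,p}}(-s)$.

Fix an outcome for which all the preceding almost sure statements hold for every rational $s>0$. The measures $\nu_{j,p}$ have bounded masses and supports, so it suffices to identify an arbitrary weak limit point $\nu_j$. With $u=u_L(z)$, we have shown that
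$$u_{\nu_1}(z)=u(1-c_1+c_1u),\qquad u_{\nu_2}(z)=\frac{(1-c_2u)(u-1)}z=(1-u)\,m_{\underline L}(z)\tag{C.1}$$
for negative rational $z$. By analyticity, (C.1) holds on $\mathbb C\setminus[0,\infty)$.

*The mass on $(0,\infty)$.* By Proposition 1(a), the transforms $u_L,u_{\nu_1},u_{\nu_2}$ extend continuously from $\mathbb C^+$ to $(0,\infty)$. There, Stieltjes inversion gives $y\,dL=\pi^{-1}{\rm Im}\,u\,dy$ and
$$y\,d\nu_1=\frac1\pi(1-c_1+2c_1{\rm Re}\,u)\,{\rm Im}\,u\,dy,\qquad y\,d\nu_2=\frac1{\pi y}(1+c_2-2c_2{\rm Re}\,u)\,{\rm Im}\,u\,dy.$$
By (11), with $x=y/(1+y)$, this says that
$$d\nu_1=\frac{1-x}{\psi^{\rm or}(x)}\,dL,\qquad d\nu_2=\frac{1-x}{\phi^{\rm or}(x)}\,dL.\tag{C.2}$$

*The mass at 0.* The bounds on the weights pass to the limit and give $\lambda L\{0\}\le\nu_j\{0\}\le\Lambda L\{0\}$. So there is no atom if $c_2<1$.

Let $c_2>1$. As $z\uparrow0$, $u_\nu(z)$ tends to $\nu\{(0,\infty)\}$ for every finite measure $\nu$ on $[0,\infty)$. In particular, $u\to1/c_2$. Subtracting the limits of (C.1) from the total masses, we find
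$$\nu_1\{0\}=\Big(1-\frac1{c_2}\Big)\Big(1+\frac{c_1}{c_2}\Big),\qquad\nu_2\{0\}=\int t^{-1}dD-\Big(1-\frac1{c_2}\Big)m_{\underline L}(0).$$
Here $L\{0\}=1-1/c_2$ and $\underline L\in\mathcal P$ by (4). Also, $m_{\underline F}(0)=\int(1+1/y)\,d\underline L=1+m_{\underline L}(0)$. Comparison with (10) shows that (C.2) also holds at 0, and that $\psi^{\rm or}(0)$ and $\phi^{\rm or}(0)$ lie in $[1/\Lambda,1/\lambda]$.

The limit points are thus unique. Dividing by $1-x$ and changing variable from $y$ to $x$ completes the proof. □

### C.3. Proof of Theorem 3

For positive diagonal entries $\psi_i,\phi_i$ in (8), Eq. (7) gives
$$\mathcal L_p=\frac1p\sum_{i=1}^p\Big\{a_{1,i}\psi_i+a_{2,i}\phi_i-\ln\frac{\psi_i\phi_i}{(1-f_i)^2}\Big\}-\Big\{2+\frac1p\sum_{j=1}^2\ln\det(\Sigma_j^{-1}S_1)\Big\}.\tag{C.3}$$
The last expression in braces tends to $\gamma$ by (F1) and (6). Extend $\psi,\phi$ from ${\rm Supp}(F)$ to positive continuous functions on $\mathbb K_0$. For the choice $\psi_i=\psi(f_i)$, $\phi_i=\phi(f_i)$, Proposition 2 shows that (C.3) tends to $\mathcal R(\psi,\phi)$.

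Now replace $\psi,\phi$ by $\psi_p,\phi_p$. We may assume that their values at the $f_i$ are positive, since the loss is otherwise infinite. The summands with $f_i\in{\rm Supp}(F)$ change by $o(1)$, uniformly in $i$.

There are only $o(p)$ other summands. To see this, let $O$ be the set of points of $(0,1)$ where the continuous density of $F$ is positive, together with 0 if $c_2>1$. Then $O\subset{\rm Supp}(F)$, $O$ is open in $\mathbb K_0$, and $F\{O\}=1$. The Portmanteau Theorem gives $F_p\{O\}\to1$.

These other summands are uniformly bounded before the replacement, and are at least $-2\ln\kappa+2\ln(1-\max\mathbb K)$ after it. This proves the inequality. Under the additional lower bound they remain bounded above as well, which proves convergence. □

### C.4. Proof of Theorem 4

Formulas (11) and (12) hold for the parameters $(\hat D_p,c_{1,p},c_{2,p})$ too. With Proposition 1(c), they show that $\psi_p^{BF}\to\psi^{\rm or}$ and $\phi_p^{BF}\to\phi^{\rm or}$ uniformly on each compact subset of $(0,1)$, almost surely. They also give nonrandom positive upper and lower bounds on such a subset for large $p$.

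If $c_2>1$, the companion of $\hat F_p$ converges to $\underline F$ in $\mathcal P$, by Proposition 1(c) and (4). Its Stieltjes transform at 0 therefore converges to $m_{\underline F}(0)$. By (14), $\psi_p^{BF}(0)$ and $\phi_p^{BF}(0)$ converge to the positive numbers (10).

Thus Assumption 4 and the additional lower bound of Theorem 3 hold, and the loss of the bona fide estimator tends to $\mathcal R(\psi^{\rm or},\phi^{\rm or})$. For a competitor, put $\rho(t)=t-1-\ln t$. Then
$$\mathcal R(\psi,\phi)-\mathcal R(\psi^{\rm or},\phi^{\rm or})=\int\big\{\rho(\psi/\psi^{\rm or})+\rho(\phi/\phi^{\rm or})\big\}\,dF\ge0.$$
The integrand is continuous on ${\rm Supp}(F)$, and $\rho$ vanishes only at 1. This gives the case of equality. The remaining inequality is Theorem 3. □

### C.5. Proof of Corollary 1

For a fixed outcome, use (4) to enlarge $\mathbb K$ so that $\mathbb K_0$ also supports $\hat F_p$ for large $p$. By Appendix C.4, $\psi_p^{BF}$ converges uniformly on $\mathbb K_0$ to $\psi^{\rm or}$, which is positive and continuous there. The mean absolute change in the diagonal entries is at most
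$$\int_0^1\big|\psi_p^{BF}\{\hat F_p^{-1}(t)\}-\psi_p^{BF}\{F_p^{-1}(t)\}\big|\,dt.$$
This tends to 0 by bounded convergence, since both quantile functions tend to $F^{-1}$ almost everywhere. The same holds for $\phi_p^{BF}$. All entries eventually stay in a compact subinterval of $(0,\infty)$, on which the summands of (C.3) are uniformly Lipschitz. The change in the loss therefore tends to 0. □
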